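# The Cover Number of a Matrix without Chaining

Claude

*Autonomous unpublished manuscript*

### Abstract

Alon, Lee and Shraibman proved that if $A\in[-1,1]^{m\times n}$ has VC dimension $d$, then the convex hull of its columns has an $\ell_\infty$ $\epsilon$-net of size $n^{O(d/\epsilon^2)}$, which can be listed deterministically in about the same time. Their proof quotes Talagrand's optimal sampling theorem, which rests on packing bounds and chaining. We give a short proof from scratch that uses neither. Its one new step shows that the best constant $K$ in a maximal inequality on the discrete cube satisfies $K^2\le 9^dK$.

**1998 ACM Subject Classification** G.1.2 Approximation

**Keywords and phrases** Cover number, VC dimension, Maximal inequality, Approximate Nash equilibria

## 1 Introduction

Suppose that we want to optimize a bilinear form $p^TAq$ over probability vectors $p,q$, where $A\in[-1,1]^{m\times n}$. Once the vector $Aq$ is known the problem is linear, so a short list of candidates for $Aq$ yields an approximation algorithm. A set $U\subseteq\mathbb R^m$ is an *$\epsilon$-net* for $A$ if every convex combination of the columns of $A$ is within $\ell_\infty$ distance $\epsilon$ of a member of $U$. The size of a smallest such set is the *cover number* $N_\epsilon(A)$.

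Alon, Lee, Shraibman and Vempala [3] constructed $\epsilon$-nets of size $[O(1/\epsilon)]^{\mathrm{rank}(A)}$. Sampling columns at random, as in Maurey's argument [12] and the algorithm of Lipton, Markakis and Mehta [10], gives size $n^{O(\log(2m)/\epsilon^2)}$. The main theorem of Alon, Lee and Shraibman [2, Theorem 18] replaces the logarithm by the VC dimension $d$ of $A$. It states that $N_\epsilon(A)\le n^{O(d/\epsilon^2)}$, and the net can be enumerated deterministically.

The proof in [2] is a reduction to the theorem that $O(d/\epsilon^2)$ samples approximate the averages of all rows at once, and the difficulty lies in that theorem. The union bound of Vapnik and Chervonenkis [18] loses a logarithmic factor, which Talagrand [17] removed. Simpler proofs were given by Li, Long and Srinivasan [9] and by Csikós and Mustafa [5]. The shortest route we know is the textbook one [19, Chapter 8], which goes back to Dudley [7]. It derives a packing bound from the Sauer–Shelah lemma by a separate sampling argument (see [8] for the sharp bound). It then builds nets of the rows at all dyadic scales, applies a subgaussian union bound to the links between consecutive nets, and sums over the scales. All these proofs use chaining, as do the recent extensions to fat-shattering dimension [1] and to partial concept classes [20].

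In this paper we prove the theorem of [2], for all real matrices and with an explicit constant, with no packing bound, no sequence of scales and no union bound over the rows. After the usual symmetrization, the task is to bound $\mathbb E_x\max_{f\in F}|\langle x,f\rangle|$, where $x$ is a random sign vector and $F$ is a set of sign vectors of VC dimension $d$. We replace the sum of the numbers $x_if_i$ by an arbitrary polynomial $P$ in them, and let $K$ be the best constant in the resulting inequality. A one-line interpolation formula shows that the inequality also holds with a smaller norm of $P$, at the price of a factor $9^d$. Applying this to $P^2$ gives $K^2\le 9^dK$.

To our knowledge this argument is new, but its tools are familiar. Lemma 5 is a form of Bonami's inequality [4], proved by the usual induction [11, Section 9.1]. Rewriting monomials on a set of small VC dimension is the idea behind Smolensky's proof of the Sauer–Shelah lemma [16]. Splitting the variables at random is a standard decoupling device [6], and bounding a best constant in terms of itself is common in harmonic analysis. The symmetrization and the use of thresholds in Section 4 are classical [18, 13]. Every step of the cover bound is proved below.

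## 2 Algorithmic Applications

We begin by recalling from [2, 3] how a net is used. The later sections do not depend on this one.

► **Proposition 1** ([2, 3]). *Each of the following can be found by solving $|U|$ linear programs of polynomial size.*

1. *An $\epsilon$-Nash equilibrium of the game with payoff matrices $A,B$, given an $\epsilon/2$-net $U$ for $A+B$.*
2. *An $s$-by-$s$ submatrix of $A$ whose average entry is within $\epsilon$ of the largest possible, given an $\epsilon/2$-net $U$ for $A$.*

**Proof.** For the first item put $M=A+B$ and consider maximizing $p^TMq-\max_i(Aq)_i-\max_j(p^TB)_j$ over probability vectors. This is minus the sum of the players' regrets, and its maximum is $0$ by Nash's theorem. For the second put $M=A$ and consider maximizing $p^TMq$ over probability vectors with entries at most $1/s$. Optimizing $p$ and then $q$ turns any solution, without loss, into uniform distributions on $s$ rows and $s$ columns.

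In both cases, for each $u\in U$ replace $p^TMq$ by $p^Tu$ and require $\|Mq-u\|_\infty\le\epsilon/2$. This gives a linear program whose objective is within $\epsilon/2$ of the true one. The true optimum is feasible for some $u$, so the best solution found is within $\epsilon$ of it. ◀

## 3 A Maximal Inequality on the Cube

### 3.1 VC Dimension

We follow the definition in [2], which for real matrices is also known as pseudo-dimension.

► **Definition 2.** A real matrix $A$ *shatters* a set $C$ of columns if there are thresholds $(t_c)_{c\in C}$ such that every vector in $\{-1,1\}^C$ equals $(\operatorname{sign}(A(r,c)-t_c))_{c\in C}$ for some row $r$. Here $\operatorname{sign}(0)=0$. The largest size of a shattered set is $\mathrm{VC}(A)$.

We view a set $F\subseteq\{-1,1\}^k$ as the rows of a matrix, and write $F|_S$ for its projection to the coordinates $S\subseteq[k]$. Thus $S$ is shattered exactly when $F|_S=\{-1,1\}^S$. We need the Sauer–Shelah lemma in the following form.

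► **Lemma 3** ([14, 15, 18]). *If $G\subseteq\{-1,1\}^s$ shatters no set of size larger than $d$, then $|G|\le 9^d(10/9)^s$.*

**Proof.** If $s=0$ or $d=0$ then $|G|\le1$. Otherwise let $G'$ be the projection of $G$ to $[s-1]$, and let $G''\subseteq G'$ consist of the vectors with both extensions in $G$. Then $G''$ shatters no set of size larger than $d-1$. By induction, $|G|=|G'|+|G''|\le(9^d+9^{d-1})(10/9)^{s-1}=9^d(10/9)^s$. ◀

### 3.2 A Weighted Norm

Write $y^S=\prod_{i\in S}y_i$. These monomials are orthonormal under the uniform distribution on $\{-1,1\}^k$, and every function $P:\{-1,1\}^k\to\mathbb R$ has a unique expansion $P(y)=\sum_{S\subseteq[k]}\hat P(S)y^S$.

► **Definition 4.** For $\lambda\ge1$, let
$$\|P\|_{(\lambda)}=\Big(\sum_S\lambda^{|S|}\hat P(S)^2\Big)^{1/2}.$$

Only the two weights $10$ and $21$ will be used.

► **Lemma 5.** *For all $P,Q:\{-1,1\}^k\to\mathbb R$ we have $\|PQ\|_{(10)}\le\|P\|_{(21)}\|Q\|_{(21)}$.*

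**Proof.** We use induction on $k$, the case $k=0$ being trivial. Write $P=P_0+y_kP_1$ and $Q=Q_0+y_kQ_1$, where $P_i,Q_i$ do not depend on $y_k$. Put $a_i=\|P_i\|_{(21)}$ and $b_i=\|Q_i\|_{(21)}$. Then
$$
\begin{aligned}
\|PQ\|_{(10)}^2&=\|P_0Q_0+P_1Q_1\|_{(10)}^2+10\,\|P_0Q_1+P_1Q_0\|_{(10)}^2\\
&\le(a_0b_0+a_1b_1)^2+10\,(a_0b_1+a_1b_0)^2\\
&\le(a_0^2+21a_1^2)(b_0^2+21b_1^2)=\|P\|_{(21)}^2\|Q\|_{(21)}^2 .
\end{aligned}
$$
The second line uses the triangle inequality and induction. The third uses $2a_0a_1b_0b_1\le a_0^2b_1^2+a_1^2b_0^2$. ◀

### 3.3 Bounding the Maximum via Squaring

Fix a nonempty set $F\subseteq\{-1,1\}^k$ with $\mathrm{VC}(F)\le d$. Let $x$ be uniform in $\{-1,1\}^k$, and let $x\circ f$ denote the entrywise product. For $P:\{-1,1\}^k\to\mathbb R$ define
$$P^*(x)=\max_{f\in F}|P(x\circ f)|.$$
The next lemma is the heart of the proof. It applies Lemma 3 to the variables of one monomial at a time, rather than to all $k$ coordinates, and this is why no logarithm appears.

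► **Lemma 6.** *If $\mathbb E P^*\le K\|P\|_{(21)}$ for all $P$, then $\mathbb E P^*\le 9^dK\|P\|_{(10)}$ for all $P$.*

**Proof.** For $I\subseteq[k]$, let $f_I$ be the vector $f$ with its entries outside $I$ replaced by $1$. For every function $Q$,
$$
\mathbb E_x\max_{f\in F}|Q(x\circ f_I)|\le K\Big(\sum_S21^{|S\cap I|}\hat Q(S)^2\Big)^{1/2}.\tag{1}
$$
Indeed, fixing the coordinates outside $I$ to be $z$ turns $Q$ into a function $Q_z$ of the coordinates in $I$, whose coefficient at $T\subseteq I$ is $\sum_{W\subseteq[k]\setminus I}\hat Q(T\cup W)z^W$. The left side of (1) is $\mathbb E_z\mathbb E\,Q_z^*\le K(\mathbb E_z\|Q_z\|_{(21)}^2)^{1/2}$. The last expression equals the right side of (1), by orthonormality of the $z^W$.

Now for every $f\in F$ and $S\subseteq[k]$,
$$
f^S=\sum_{g\in F|_S}\ \prod_{i\in S}\frac{f_i+g_i}{2},\tag{2}
$$
since only the term in which $g$ agrees with $f$ is nonzero. Let $I$ contain each $i\in[k]$ independently with probability $3/4$. As $\frac{f_i+g_i}2=\frac34\cdot\frac23f_i+\frac14\cdot2g_i$, identity (2) reads
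$$
f^S=\mathbb E_I\big[c_I(S)f^{S\cap I}\big],\qquad\text{where}\quad c_I(S)=(2/3)^{|S\cap I|}\,2^{|S\setminus I|}\sum_{g\in F|_S}g^{S\setminus I}.
$$
The numbers $c_I(S)$ do not depend on $f$. By Lemma 3 and the inequality $8\cdot(10/9)^2<10$,
$$
\mathbb E_I\big[21^{|S\cap I|}c_I(S)^2\big]\le\big|F|_S\big|^2\Big(\frac34\cdot21\cdot\frac49+\frac14\cdot4\Big)^{|S|}=\big|F|_S\big|^2\,8^{|S|}\le 9^{2d}\,10^{|S|}.\tag{3}
$$

Given $P$, put $P_I(y)=\sum_Sc_I(S)\hat P(S)y^S$. Then $P(x\circ f)=\mathbb E_IP_I(x\circ f_I)$ for all $x$ and all $f\in F$. By (1), Cauchy–Schwarz and (3),
$$
\mathbb EP^*\le\mathbb E_I\mathbb E_x\max_{f\in F}|P_I(x\circ f_I)|\le K\Big(\sum_S\mathbb E_I\big[21^{|S\cap I|}c_I(S)^2\big]\hat P(S)^2\Big)^{1/2}\le9^dK\|P\|_{(10)}.
$$
◀

► **Theorem 7.** *Every $P:\{-1,1\}^k\to\mathbb R$ satisfies $\mathbb EP^*\le9^d\|P\|_{(21)}$.*

**Proof.** By compactness, $\mathbb EP^*$ attains a maximum $K$ on the sphere $\|P\|_{(21)}=1$. Let $P$ be a maximizer. Since $(P^*)^2=(P^2)^*$, Cauchy–Schwarz, Lemma 6 and Lemma 5 give
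$$
K^2=(\mathbb EP^*)^2\le\mathbb E\,(P^2)^*\le9^dK\|P^2\|_{(10)}\le9^dK\|P\|_{(21)}^2=9^dK.
$$
Hence $K\le9^d$. ◀

► **Corollary 8.** *If $d,k\ge1$, then $\mathbb E\max_{f\in F}|\langle x,f\rangle|\le12\sqrt{dk}$.*

**Proof.** For real $t$, take $P(y)=e^{t\sum_iy_i}=\prod_i(\cosh t+y_i\sinh t)$. As $\cosh^2t\le e^{t^2}$ and $\tanh^2t\le t^2$,
$$\|P\|_{(21)}^2=(\cosh^2t+21\sinh^2t)^k\le e^{22t^2k}.$$
Let $Z=\max_{f\in F}|\langle x,f\rangle|$ and $t>0$. Jensen's inequality and Theorem 7, used for $t$ and for $-t$, give
$$e^{t\,\mathbb EZ}\le\mathbb Ee^{tZ}\le2\cdot9^de^{11t^2k}\le e^{3d+11t^2k}.$$
Thus $\mathbb EZ\le3d/t+11tk$. Choose $t=\frac12\sqrt{d/k}$. ◀

## 4 Constructing $\epsilon$-Nets via VC Dimension

We can now prove the theorem of [2]. As usual, $d$ is taken to be at least $1$. Some such convention is necessary, since the single row $(-1,1)$ has VC dimension $0$ and has no one-point $\epsilon$-net for $\epsilon<1$. For $\epsilon\ge1$ the zero vector alone is a net.

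► **Theorem 9.** *Let $A\in[-1,1]^{m\times n}$ satisfy $\mathrm{VC}(A)\le d$, where $d\ge1$. Let $0<\epsilon<1$ and $k=\lceil576\,d/\epsilon^2\rceil$. Then the averages of $k$ columns of $A$, with repetition allowed, form an $\epsilon$-net for $A$. In particular,*
$$N_\epsilon(A)\le n^k=n^{O(d/\epsilon^2)},$$
*and this net can be enumerated deterministically with $O(mk\,n^k)$ arithmetic operations.*

**Proof.** Let $A_1,\dots,A_n$ be the columns, and let $v=\sum_jp_jA_j$ for a probability vector $p$. Independently draw $j_1,\dots,j_k$ from $p$ and $t_1,\dots,t_k$ uniformly from $[-1,1]$. Almost surely no $t_i$ is an entry of $A$, so
$$Y_i(r)=\operatorname{sign}\big(A(r,j_i)-t_i\big)$$
defines independent vectors $Y_1,\dots,Y_k\in\{-1,1\}^m$. Averaging over $t_i$ gives $\mathbb E[Y_i\mid j_i]=A_{j_i}$, and hence $\mathbb EY_i=v$.

Let $F\subseteq\{-1,1\}^k$ be the set of rows of the matrix with columns $Y_1,\dots,Y_k$, and suppose that $F$ shatters $S$. The indices $j_i$ for $i\in S$ are distinct, because $j_a=j_b$ and $t_a\le t_b$ would force $Y_a\ge Y_b$ in every row. The thresholds $t_i$ then show that $A$ shatters these $|S|$ columns. So $\mathrm{VC}(F)\le d$, and Corollary 8 gives $\mathbb E_x\|\sum_ix_iY_i\|_\infty\le12\sqrt{dk}$, where $x$ is an independent uniform sign vector.

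Let $(Y_i')$ be an independent copy of $(Y_i)$. The differences $Y_i-Y_i'$ are independent and symmetric, and their means given $j_1,\dots,j_k$ are $A_{j_i}-v$. By Jensen's inequality,
$$
\mathbb E\Big\|\sum_i(A_{j_i}-v)\Big\|_\infty\le\mathbb E\Big\|\sum_i(Y_i-Y_i')\Big\|_\infty=\mathbb E\Big\|\sum_ix_i(Y_i-Y_i')\Big\|_\infty\le24\sqrt{dk}\le\epsilon k.
$$
Hence some choice of $j_1,\dots,j_k$ has $\|\frac1k\sum_iA_{j_i}-v\|_\infty\le\epsilon$. To enumerate the net, run through $[n]^k$. ◀

► **Remark 10.** The algorithm need not be given $d$. Round the entries of $A$ toward zero to multiples of $\epsilon/2$, obtaining a matrix $B$. An $\epsilon/2$-net for $B$ is an $\epsilon$-net for $A$, and $\mathrm{VC}(B)\le\mathrm{VC}(A)$ because rounding is monotone. Each column of $B$ has only $O(1/\epsilon)$ relevant thresholds. Exhaustive search over sets of increasing size therefore finds $\mathrm{VC}(B)$ in $m\,[O(n/\epsilon)]^{d+1}$ steps. For $n\ge2$ the total time remains $m\,n^{O(d/\epsilon^2)}$.

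## 5 Conclusion and Open Problems

The bound $N_\epsilon(A)\le n^{O(d/\epsilon^2)}$ follows from the Sauer–Shelah lemma, symmetrization, the interpolation formula (2) and a single squaring. By Proposition 1, applying Theorem 9 to $(A+B)/2$ or to $A$ recovers the VC dimension based algorithms of [2] for Nash equilibria and densest rectangles.

We have not optimized the constants, and it would be interesting to know the best trade-off between the weight $21$ and the base $9$ in Theorem 7. Another question is whether squaring can also replace chaining for fat-shattering dimension [1] or for partial concept classes [20]. In those settings Lemma 3 is not available, so (2) would need a substitute.

## References

1. N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
2. N. Alon, T. Lee, and A. Shraibman. The cover number of a matrix and its algorithmic applications. In *APPROX/RANDOM*, LIPIcs, pages 34–47, 2014.
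3. N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. In *Proceedings of the 45th ACM Symposium on Theory of Computing*, 2013.
4. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.
5. M. Csikós and N. H. Mustafa. Optimal approximations made easy. arXiv:2008.08970, 2020.
6. V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.
7. R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.
8. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.
9. Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527, 2001.
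10. R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *ACM Conference on Electronic Commerce*, pages 36–41, 2003.
11. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
12. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, exposé 5, 1980–81.
13. D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.
14. N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.
15. S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.
16. R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 6:299–300, 1997.
17. M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22:28–76, 1994.
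18. V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
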